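# Nonparametric Feature Screening without Marginal Signal: A Dichotomy for Gaussian Designs with Randomly Placed Active Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal screening misses predictors that matter only jointly. This article characterizes, within the statistical query model, the Gaussian designs under which such predictors can be found at nearly the cost of marginal screening. The $p$ predictors are standardized, and their unknown correlation matrix has eigenvalues bounded away from zero. The regression function is any fixed function, of at most exponential growth, of a fixed number of predictors at uniformly random positions. The response has a bounded fourth moment. Call the design *diverse* if all but a vanishing proportion of the pairs of rows of the correlation matrix are at root mean square distance $p^{-o(1)}$. For a diverse design, iterated screening of randomly reweighted residuals recovers the active set with probability tending to one, from $p^{o(1)}$ observations and in time $p^{1+o(1)}$, whatever the order of the interactions. For every other design and every polynomial budget, there is a bounded regression function for which no statistical query procedure within that budget achieves sure screening with $o(p)$ retained predictors.

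## Keywords

Sure Screening, Nonparametric Regression, Interactions, Factor Models, Statistical Queries

## 1. Introduction

In genomic and financial studies the number $p$ of predictors can far exceed the sample size $n$, and the usual asymptotic description is $\log p=O(n^a)$. Suppose the regression function depends on only $s$ predictors. Under suitable design conditions these can be identified without a parametric model [1], but a search over subsets takes about $p^s$ operations.

Feature screening aims at a cost linear in $p$. Fan and Lv [2] ranked predictors by their correlation with the response and introduced the sure screening property. Fan, Feng and Song [3] used spline estimates of the marginal regression functions, and Li, Zhong and Zhu [4] used distance correlation. Song and Akritas [5] proposed RV-SIS, which ranks by the variance of the marginal regression function, so that predictors affecting only the error distribution are not selected. All of these guarantees require every targeted predictor to have a marginal signal. Song and Akritas close by noting that jointly influential predictors can be lost. They suggest that suitable residuals could resuscitate them, in the terminology of Chernoff, Lo and Zheng [6]. For two-way interactions, Hao and Zhang [7] recover such predictors under a heredity assumption, and Fan *et al.* [8] do so by screening squared variables.

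Learning theory shows that no remedy of this kind works for all functions and all designs. With independent predictors, parity-type functions are hard for statistical query procedures [9] [10], and Joshi, Misiakiewicz and Srebro [11] classify sparse functions by their difficulty under product designs. Such functions become easier if the design is changed. Kalai and Teng [12], Cornacchia, Mikulincer and Mossel [13], and Chandrasekaran and Klivans [14] assume a randomly perturbed input distribution. Arpe and Mossel [15] use samples from several biased distributions. Mousavi-Hosseini *et al.* [16] treat a single index model whose index is aligned with a spike of the covariance matrix. The skewing method of Page and Ray [17] imitates a biased binary design by reweighting the sample.

We ask which designs, left as they are, allow every sparse regression function to be screened quickly. We answer this for Gaussian designs with eigenvalues bounded below, a fixed regression function of at most exponential growth, and uniformly placed active predictors. If most pairs of predictors have distinguishable rows in the correlation matrix, one reweighted residual resuscitates all active predictors. No marginal signal, heredity, additivity, smoothness or homoscedasticity is needed. Otherwise, no fixed polynomial number of statistical queries, of polynomial accuracy, suffices for all regression functions. To our knowledge this is the first necessary and sufficient condition of this kind.

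The use of a random shift comes from [12] [13], and the idea of producing it by weights comes from [17]. The new difficulty is that the shifts obtainable by weighting may be essentially confined to a line, and that this line is tied to the correlations among the active predictors. Genericity arguments for an independent shift therefore do not apply. We replace them with a finiteness result derived from the zero sets of solutions of the heat equation.

## 2. Screening via Randomly Reweighted Residuals

### 2.1. Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\sim N(0,\Sigma)$ and $\Sigma=(\sigma_{kl})$ is an unknown $p\times p$ correlation matrix. When no observation index is in use, $X_k$ denotes the $k$th coordinate of $X$. Assume

$$E(Y\mid X)=\delta\, m(X_{k_1},\dots,X_{k_s}). \tag{1}$$

Here $m$ is unknown, $0<\delta\le1$ is the signal amplitude, and the *placement* $S=(k_1,\dots,k_s)$ has distinct entries. The target is the active set $\mathcal A=\{k_1,\dots,k_s\}$.

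The quantities $\mathrm{var}\{E(Y\mid X_k)\}$ used by RV-SIS need not carry any information about $\mathcal A$. For example, if all correlations are equal and

$$m(x)=(x_1-x_2)(x_3-x_4), \tag{2}$$

then all $p$ marginal regression functions vanish by symmetry.

Our results depend on the design through

$$d(k,l)=\Big\{\frac1p\sum_{j=1}^p(\sigma_{kj}-\sigma_{lj})^2\Big\}^{1/2},\qquad \pi(r)=\frac{\#\{(k,l):d(k,l)<r\}}{p^2}. \tag{3}$$

Thus $\pi(r)$ is the proportion of pairs of predictors whose correlation profiles are within distance $r$. Pairs with $k=l$ are counted, so $\pi(r)\ge1/p$ for $r>0$.

### 2.2. Residuals and Thresholding Rule

Draw $\zeta\sim N(0,I_p)$ independently of everything else, and form the auxiliary variable $G=p^{-1/2}\zeta^{\mathrm T}X$. Expectations in this subsection are conditional on $\zeta$ and $S$. Put

$$v=\zeta^{\mathrm T}\Sigma\zeta/p,\qquad b=p^{-1/2}\Sigma\zeta,\qquad w=e^{G-v/2}.$$

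Weighting by $w$ changes the law of $X$ to $N(b,\Sigma)$.

Let $M(\Gamma,y)$ be the expectation of $m$ under $N(y,\Gamma)$. For every $t\in\mathbb R^p$,

$$E\big(Ye^{t^{\mathrm T}X-t^{\mathrm T}\Sigma t/2}\big)=\delta M\big(\Sigma_{SS},(\Sigma t)_S\big).$$

Differentiating at $t=p^{-1/2}\zeta$ gives a form of Stein's identity:

$$g:=e^{v}E\big[w\{Y-E(wY)\}X\big]=\Sigma\theta, \tag{4}$$

where

$$\theta_{k_j}=\delta e^{v}\,\frac{\partial M}{\partial y_j}(\Sigma_{SS},b_S),\qquad \theta_k=0\ \text{ for }k\notin\mathcal A. \tag{5}$$

Hence the linear regression of the residual $w\{Y-E(wY)\}$ on $X$ involves only active predictors, however nonlinear $m$ is. The question is whether it involves all of them. In example (2), $\theta_{k_1}=\delta e^v(b_{k_3}-b_{k_4})$. Over the draw of $\zeta$,

$$b_k-b_l\sim N\big(0,d(k,l)^2\big), \tag{6}$$

which explains the role of (3).

Let $\nu=\sqrt{(\log p)/n}$ and $\hat\Sigma=n^{-1}\sum_iX_iX_i^{\mathrm T}$. The procedure has one tuning parameter, the number $K$ of screening passes.

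1. For $i\le n/2$ compute
$$V_i=\tfrac12e^{G_{2i-1}+G_{2i}}(Y_{2i-1}-Y_{2i})(X_{2i-1}-X_{2i}),$$
which has mean $g$. Divide these vectors into $\lceil16\log p\rceil$ equal blocks, discarding the remainder. Let $\hat g$ be the coordinatewise median of the block means.
2. Start from $\mathcal M_0=\emptyset$ and $\theta^{(0)}=0$. For $t=0,\dots,K-1$, obtain $\mathcal M_{t+1}$ by adding to $\mathcal M_t$ an index that maximizes $|\hat g_k-(\hat\Sigma\theta^{(t)})_k|$. Let $\theta^{(t+1)}$ be supported on $\mathcal M_{t+1}$ and solve $(\hat\Sigma\theta^{(t+1)})_k=\hat g_k$ for $k\in\mathcal M_{t+1}$.
3. Select $\hat{\mathcal A}=\{k:|\theta_k^{(K)}|>K\nu\}$.

Step 1 is the median-of-means estimator, and Step 2 is orthogonal matching pursuit. Only $K$ columns of $\hat\Sigma$ are computed, so for $K\le n$ the cost is $O(Knp)$ arithmetic operations.

### 2.3. Sure Screening Properties

We use the following conditions, with fixed constants $c_0\in(0,1]$ and $C_0<\infty$.

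(C1) $X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $c_0$.

(C2) $m:\mathbb R^s\to\mathbb R$ is a fixed Borel function with $|m(x)|\le C_0e^{C_0|x|}$. It is not almost everywhere equal to a function of fewer than $s$ of its arguments.

(C3) For each placement, the conditional law of $Y$ given $X$ satisfies (1) and $EY^4\le C_0$.

(C4) $S$ is uniformly distributed over all placements.

(C5) As $p\to\infty$, $\pi(p^{-\gamma})\to0$ for every $\gamma>0$.

Conditions (C1) and (C2) make $\mathcal A$ identifiable. Condition (C3) allows the error distribution to depend on all $p$ predictors. Condition (C4) means that the results concern most placements; Section 3.2 shows that they cannot hold for all placements. A sequence of designs satisfying (C5) is called *diverse*. Probabilities below are over the placement, the sample and the randomization of the procedure.

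**Theorem 1.** Assume (C1)–(C4). For every $\alpha\in(0,1)$ there is a constant $C=C(m,c_0,C_0,\alpha)$ with the following properties.

1. If $0<r\le1$ and
$$\pi(r)\le1/C,\qquad K\ge C\log(2/r),\qquad K\sqrt{\frac{\log p}{n}}\le\delta\,(r/2)^{C}, \tag{7}$$
then $P(\hat{\mathcal A}=\mathcal A)\ge1-\alpha$.
2. If $m$ is a polynomial of degree $D$, the factor $(r/2)^C$ in (7) can be replaced by $r^{D-1}/C$.

To put this on the usual ultrahigh-dimensional scale, suppose that $\pi(n^{-\gamma})\to0$ for every $\gamma>0$, that $\log p=O(n^a)$, and that $\delta^2\ge n^{-\kappa}$. Take $K=\lceil\log n\rceil$ and apply (7) with $r=n^{-\gamma}$ for small $\gamma$. This gives $P(\hat{\mathcal A}=\mathcal A)\to1$ whenever $a+\kappa<1$.

That boundary is optimal among all procedures. With $N(0,1)$ errors the mutual information between $S$ and the sample is $O(n\delta^2)$, so Fano's inequality rules out exact recovery when $n\delta^2=o(\log p)$.

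### 2.4. Necessity of Diversity

The statistical query model [9] describes methods that use the data through averages. A $(q,\tau)$ *query procedure* submits at most $q$ measurable functions $\varphi:\mathbb R^{p+1}\to[-1,1]$. For each one it receives a number within $\tau$ of $E\varphi(X,Y)$. It may be adaptive and randomized, may know $\Sigma$ and $m$, and has unlimited computing time. It *succeeds* if its output contains $\mathcal A$ whichever admissible answers it receives.

Let $s=2D$, and consider two models satisfying (C2) and (C3) with $\delta=1$:

(a) $Y=\prod_{j=1}^D\operatorname{sign}(X_{k_{2j-1}}-X_{k_{2j}})+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $X$;

(b) $Y\in\{-1,1\}$ and $E(Y\mid X)=\prod_{j=1}^D\sin(X_{k_{2j-1}}-X_{k_{2j}})$.

The first has homoscedastic normal errors, and the second has a smooth regression function.

**Theorem 2.** Assume (C1), (C4) and either model. Let $r>0$ be such that $\pi=\pi(r)>2D^2/p$. Let $T$ be the event that $d(k_{2j-1},k_{2j})<r$ for all $j\le D$. Then $P(T)\ge\pi^D\{1-2D^2/(\pi p)\}$, and every $(q,\tau)$ query procedure that retains at most $\ell$ predictors satisfies

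$$P(\text{success}\mid T)\le \frac{Cq}{\tau^2}\Big(\frac{r^2}{\pi}\Big)^{D/8}+\Big(\frac{\ell^2}{\pi p^2}\Big)^{D}+\frac{2D^2}{\pi p}, \tag{8}$$

where $C$ depends only on $D$ and $c_0$.

The two theorems combine to give the main result.

**Theorem 3.** Consider any sequence of designs satisfying (C1), with $p\to\infty$. Assume (C4) and let $\delta=1$.

1. Suppose (C5) holds. There is a sequence $n=p^{o(1)}$, depending only on the designs, such that the procedure with $K=\lceil\log n\rceil$ satisfies $P(\hat{\mathcal A}=\mathcal A)\to1$ for every $s$ and every model satisfying (C2) and (C3). Its cost is $p^{1+o(1)}$. The same recovery is achieved by a $(p^{1+o(1)},p^{-o(1)})$ query procedure.
2. Suppose (C5) fails. For every $B>0$ there is a $D$ such that, in models (a) and (b), every sequence of $(p^B,p^{-B})$ query procedures retaining $o(p)$ predictors has $\liminf P(\text{success})<1$. If $\pi(p^{-\gamma})\to1$ for some $\gamma>0$, then $D$ can be chosen so that $P(\text{success})\to0$.

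In this setting there is no intermediate case. If one polynomial query budget suffices to reduce the dimension to $o(p)$ for all regression functions, then a nearly linear budget suffices to find the active set exactly.

## 3. Examples

### 3.1. Designs That Are Not Diverse

Since $d(k,l)^2\le4\lambda_{\max}(\Sigma)/p$, no design with $\lambda_{\max}(\Sigma)\le p^{1-\gamma}$ for a fixed $\gamma>0$ is diverse. This includes independent predictors and the designs $\sigma_{kl}=0.5^{|k-l|}$ and $\sigma_{kl}=0.8^{|k-l|}$ simulated in [5]. The third design of [5] has $\sigma_{kl}=0.5$ and $d(k,l)=(2p)^{-1/2}$ for $k\ne l$. In all these cases the last statement of Theorem 3 applies.

### 3.2. Factor Designs

Perturb the third design to

$$\sigma_{kl}=\lambda_k\lambda_l\quad(k\ne l),\qquad \lambda_k=2^{-1/2}+\omega k/p,\qquad 0<\omega\le0.1.$$

Condition (C1) holds with $c_0=1/3$, and

$$\frac{\omega|k-l|}{\sqrt2\,p}-\sqrt{2/p}\le d(k,l)\le\frac{\omega|k-l|}{p}+\sqrt{2/p}.$$

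The design is therefore diverse exactly when $\omega=p^{-o(1)}$. Changing the equal correlations by $O(1/\log p)$ moves it from part 2 of Theorem 3 to part 1.

This example also shows why exceptional placements must be allowed. For $\omega=0.1$ and $r=p^{-1/4}$, the proportion $\pi(r)$ is of order $p^{-1/4}$. With $q=\tau^{-1}=p^B$, $\ell\le\sqrt p$ and $D$ large, the bound (8) tends to zero. So this diverse design has a rare set of hard placements.

More generally, let $\Sigma=\Lambda\Lambda^{\mathrm T}+\Omega$ have a fixed number of factors. Assume $\Lambda^{\mathrm T}\Lambda/p\succeq cI$ for some $c>0$, $\Omega\succeq c_0I$ and $\lambda_{\max}(\Omega)=o(p)$. The rows $\lambda_k$ of $\Lambda$ satisfy $d(k,l)\ge\sqrt c\,|\lambda_k-\lambda_l|-o(1)$ uniformly. If their empirical distribution converges to a law without atoms, then $\lim_{r\downarrow0}\limsup_p\pi(r)=0$. Theorem 1 then gives exact recovery whenever $n\delta^2/\log p\to\infty$ and $K\to\infty$ slowly enough.

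## 4. Discussion

Strong correlation is usually treated as an obstacle to screening. Under (C1)–(C4) and within the query model, it is necessary for screening arbitrary interactions quickly. What matters is that predictors differ in how they correlate with the rest. This property does not involve the response, and it can be examined from data, because replacing $\Sigma$ by $\hat\Sigma$ changes $d(k,l)$ by at most $2\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|$.

The results have several limits. The predictors are Gaussian with known means and variances, and $s$ and $m$ are fixed. The constant in Theorem 1 is not explicit, and neither is the exponent of $r$ unless $m$ is a polynomial. Performance at small sample sizes has not been studied. The lower bound concerns query procedures and is not a statement about all algorithms. Explicit exponents for smoothness classes and a corresponding dichotomy for discrete predictors are left open.

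## Appendix

### A1. Some Lemmas

In A1 and A2, $c$ and $C$ are positive constants that depend only on $m,c_0,C_0,\alpha$ and may change from line to line. Lemmas 1–5 bound the coefficients (5) from below. Lemma 6 analyzes Step 2 of the procedure.

A set or function is *definable* if it is globally subanalytic. Definable sets include the semialgebraic sets and the graphs of analytic functions restricted to compact semialgebraic subsets of their open domains. The class is closed under finite Boolean operations, products and projections. We use three classical facts [18]–[20].

(F1) *Uniform finiteness.* If $Z\subset\mathbb R^i\times\mathbb R^j$ is definable, there is an $N$ such that every finite fiber $\{y:(x,y)\in Z\}$ has fewer than $N$ points.

(F2) *Łojasiewicz inequality.* Let $f_1,f_2$ be continuous definable functions on a compact definable set. If $f_1=0$ implies $f_2=0$, then $|f_1|\ge c|f_2|^C$ for some $c,C>0$.

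(F3) *Curve selection.* If $z_0$ is a non-isolated point of the zero set $Z$ of a real analytic function, there is a nonconstant analytic arc $\lambda:(-t_0,t_0)\to Z$ with $\lambda(0)=z_0$.

Fix one of the $s$ arguments of $m$, and let $\beta(\Gamma,y)$ be the corresponding partial derivative of $M(\Gamma,y)$ in $y$. By (C2), the integral defining $M$ converges locally uniformly for complex $(\Gamma,y)$ near any real point with $\Gamma$ positive definite. Hence $\beta$ is analytic there. It grows at most exponentially in $y$.

Gaussian convolution is injective on functions of exponential growth, by completeness of the normal location family. If $\beta(\Gamma,\cdot)$ vanished identically, $m$ would therefore be almost everywhere invariant under translations of the chosen argument, contrary to (C2). So $\beta(\Gamma,\cdot)\not\equiv0$.

For $a\in(0,\infty)^s$ put $u(y;a)=\beta(\operatorname{diag}(a),y)$. This function solves the heat equation $\partial u/\partial a_i=\frac12\partial^2u/\partial y_i^2$ for each $i$.

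The first lemma is the standard convexity argument behind the box theorem of Erdős [21].

**Lemma 1.** Let $W_{i,t}$, $i\le s$, $t\le N$, be iid, and let $\mathcal B$ be measurable. Then

$$P\big\{(W_{1,t_1},\dots,W_{s,t_s})\in\mathcal B\text{ for all }t_1,\dots,t_s\big\}\ge P\big\{(W_{1,1},\dots,W_{s,1})\in\mathcal B\big\}^{N^s}.$$

*Proof.* Let $q_i$ be the probability that membership holds for all $t_1,\dots,t_i$ with $t_{i+1}=\dots=t_s=1$. Condition on the variables whose first index is not $i$. Then $q_{i-1}=EH$ and $q_i=EH^N$ for a conditional probability $H$. Jensen's inequality gives $q_i\ge q_{i-1}^N$. □

Let $\mathcal E$ be any finite-dimensional Euclidean space, and let $\mathbb B=\{\lambda\in\mathcal E:|\lambda|^2\le1-c_0/2\}$. For $0\le i\le s$, call $(\lambda_1,\dots,\lambda_i)\in\mathbb B^i$ *visible* if

$$u\big(\langle\lambda_1,f\rangle,\dots,\langle\lambda_i,f\rangle,y_{i+1},\dots,y_s;\ 1-|\lambda_1|^2,\dots,1-|\lambda_i|^2,1,\dots,1\big) \tag{9}$$

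is not identically zero in $f\in\mathcal E$ and $y_{i+1},\dots,y_s\in\mathbb R$. The empty tuple is visible.

The next lemma is the central step. Its proof uses the classical description of a solution of the heat equation near a zero by Hermite polynomials; see [22].

**Lemma 2.** There is an $N\ge2$, not depending on $\mathcal E$, with the following property. If $1\le i\le s$ and $(\lambda_1,\dots,\lambda_{i-1})$ is visible, then $(\lambda_1,\dots,\lambda_{i-1},\lambda)$ fails to be visible for fewer than $N$ vectors $\lambda\in\mathbb B$.

*Proof.* **Reduction to an analytic set.** Let $V$ be the span of $\lambda_1,\dots,\lambda_{i-1}$. Take a point at which (9), for this tuple, is nonzero, and fix $y_{i+1},\dots,y_s$ at their values there. Let $U_f(x,a)$ be the function obtained by putting $x$ in the $i$th location argument and $a$ in the $i$th variance argument. It depends on $f$ only through the projection of $f$ on $V$.

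The set $\mathcal F=\{f\in V:U_f(\cdot,1)\not\equiv0\}$ is nonempty and open in $V$. For $f\in\mathcal F$ and every $a>0$, we have $U_f(\cdot,a)\not\equiv0$. Otherwise the heat equation would make all derivatives of the analytic function $U_f$ vanish at a point.

Every exceptional $\lambda$ belongs to

$$Z=\big\{\lambda\in\mathcal E:|\lambda|<1,\ U_f(\langle\lambda,f\rangle,1-|\lambda|^2)=0\text{ for all }f\in\mathcal E\big\}.$$

If $\lambda\notin V$, adding vectors of $V^\perp$ to some $f\in\mathcal F$ leaves $U_f$ unchanged and moves $\langle\lambda,f\rangle$ over all of $\mathbb R$. So $\lambda\notin Z$. Thus $Z\subset V$, and we may suppose $V\ne\{0\}$. Then $Z$ is the zero set, in the open unit ball of $V$, of the analytic function

$$\lambda\mapsto\int_{f\in V,\,|f|\le1}U_f(\langle\lambda,f\rangle,1-|\lambda|^2)^2\,df.$$

**All points of $Z$ are isolated.** Suppose not. The non-isolated points form a relatively closed subset of the open ball, so one of them, $\lambda_0$, has minimal norm. By (F3) there is an analytic arc in $Z$ of the form

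$$\lambda(t)=\lambda_0+e\,t^{h}+O(t^{h+1}),\qquad e\in V\setminus\{0\}.$$

Choose such an arc with $h\ge1$ as small as possible.

Every point of the arc is non-isolated, so $|\lambda(t)|^2-|\lambda_0|^2\ge0$. If this difference is not identically zero, an invertible analytic change of parameter makes it equal to $t^{2h'}$ for an integer $h'\ge1$, without changing $h$. Use this parameter, with the corresponding $e$, and put $\sigma(t)=t^{h'}$. If the difference is identically zero, put $\sigma(t)=0$ and $h'=\infty$.

Take $f\in\mathcal F$ such that $\langle e,f\rangle$ is not a root of any of the monic probabilists' Hermite polynomials $H_j$. In particular $\langle e,f\rangle\ne0$. Only countably many hyperplanes are excluded, so these vectors $f$ span $V$. Put

$$x_0=\langle\lambda_0,f\rangle,\qquad a_0=1-|\lambda_0|^2,\qquad x(t)=\langle\lambda(t)-\lambda_0,f\rangle.$$

By the heat equation, the Taylor series of $U_f$ can be written as

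$$U_f(x_0+x,a_0-\sigma^2)=\sum_{j\ge j_0}\kappa_j\,\sigma^jH_j(x/\sigma),\qquad \kappa_j=\frac{\partial_x^jU_f(x_0,a_0)}{j!},\quad\kappa_{j_0}\ne0. \tag{10}$$

Here $\sigma^jH_j(x/\sigma)$ is a homogeneous polynomial of degree $j$, equal to $x^j$ at $\sigma=0$. The left side of (10) vanishes along $(x(t),\sigma(t))$.

If $h'\ge h$, consider the coefficient of $t^{j_0h}$ in (10) along the arc. It equals $\kappa_{j_0}\langle e,f\rangle^{j_0}$ when $h'>h$, and $\kappa_{j_0}H_{j_0}(\langle e,f\rangle)$ when $h'=h$. Both are nonzero, which is a contradiction.

If $h'<h$, consider

$$W(z,\sigma)=\sigma^{-j_0}U_f(x_0+\sigma z,a_0-\sigma^2).$$

By (10), $W$ is analytic near $(0,0)$ and $W(z,0)=\kappa_{j_0}H_{j_0}(z)$. Hermite polynomials have simple roots. Hence, for each small $\sigma$, $W(\cdot,\sigma)$ has at most one zero in a fixed neighborhood of $0$.

For small $t>0$, both $x(t)/t^{h'}$ and $x(-t)/t^{h'}$ are zeros of $W(\cdot,t^{h'})$, and both tend to $0$ with $t$. Therefore $x(t)=x(-t)$. Since the vectors $f$ span $V$, we get $\lambda(t)=\lambda(-t)$.

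It follows that $\lambda(t)=\tilde\lambda(t^2)$ for an analytic arc $\tilde\lambda$. This arc lies in $Z$ for small positive arguments, and so by analyticity for all small arguments. Its order is $h/2$, contradicting the choice of $h$.

**Uniformity.** The set $Z\cap\mathbb B$ is compact and discrete, hence finite. For $\mathcal E=\mathbb R^s$, visibility is a definable property, because by analyticity (9) need only be tested on the unit ball in $(f,y)$. So (F1) gives a bound $N$. The same bound holds for any $\mathcal E$, since all exceptional vectors lie in $V$, which embeds isometrically in $\mathbb R^s$. □

For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_s)\in\mathbb B^s$, write $\boldsymbol\lambda f=(\langle\lambda_i,f\rangle)_{i\le s}$. Let $\Gamma(\boldsymbol\lambda)$ have unit diagonal and off-diagonal entries $\langle\lambda_i,\lambda_j\rangle$. It belongs to the compact convex set $\mathcal G$ of $s\times s$ correlation matrices with smallest eigenvalue at least $c_0/2$. Define

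$$\Psi(\boldsymbol\lambda)=\max_{|f|\le1}\big|\beta(\Gamma(\boldsymbol\lambda),\boldsymbol\lambda f)\big|.$$

The *separation* of an array $(z_{i,t})_{i\le s,\,t\le N}$ is $\Delta=\min_i\min_{t\ne t'}|z_{i,t}-z_{i,t'}|$.

**Lemma 3.** Let $N$ be as in Lemma 2. There are $c,C$, not depending on $\mathcal E$, such that every array $(\lambda_{i,t})$ in $\mathbb B$ with separation $\Delta$ satisfies

$$\max_{t_1,\dots,t_s\le N}\Psi(\lambda_{1,t_1},\dots,\lambda_{s,t_s})\ge c\Delta^C.$$

*Proof.* If $\Delta>0$, Lemma 2 lets us choose $t_1,\dots,t_s$ successively so that the resulting tuple $\boldsymbol\lambda$ is visible. With $a_i=1-|\lambda_i|^2$ and $F$ standard normal on $\mathcal E$,

$$\beta(\Gamma(\boldsymbol\lambda),\boldsymbol\lambda f)=E\,u\big(\boldsymbol\lambda(f+F);a\big).$$

By injectivity of Gaussian convolution, this analytic function of $f$ is not identically zero. So $\Psi(\boldsymbol\lambda)>0$.

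The value of $\Psi$ depends only on the inner products of its arguments, so we may take $\mathcal E=\mathbb R^{sN}$. The maximum in the lemma and $\Delta$ are then continuous definable functions on $\mathbb B^{sN}$, and (F2) applies. □

**Lemma 4.** Let $\Gamma\in\mathcal G$, $L\in[-1,1]^{s\times s}$, $y\in[-1,1]^s$ and $\rho\in[0,1]$ satisfy $\rho y\in\{Lz:|z|\le1\}$. Let $\xi\sim N(0,I_s)$. There are $c,C$, not depending on $(\Gamma,L,y,\rho)$, such that

$$P\big\{|\beta(\Gamma,L\xi)|<c\,|\rho\beta(\Gamma,y)|^C\big\}\le\alpha.$$

*Proof.* Choose $R$ with $P(\xi\notin[-R,R]^s)\le\alpha/2$. By analyticity and (F1), there is an $N\ge2$, independent of $(\Gamma,L)$, with the following property. On each line parallel to a coordinate axis, $z\mapsto\beta(\Gamma,Lz)$ either vanishes identically or has fewer than $N$ zeros in $[-R,R]^s$.

Suppose this function vanishes on the grid of points $(z_{1,t_1},\dots,z_{s,t_s})$ formed from an array in $[-R,R]$ with separation $\Delta>0$. Applying the property to one coordinate at a time shows that it vanishes on the cube, and so everywhere. If also $\rho>0$, then $y$ is in the range of $L$ and $\beta(\Gamma,y)=0$.

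The admissible $(\Gamma,L,y,\rho)$ and the arrays form a compact semialgebraic set. Hence (F2) gives

$$\max_{\text{grid}}|\beta(\Gamma,Lz)|\ge c\,|\Delta\rho\beta(\Gamma,y)|^C.$$

Now let the array consist of iid standard normal variables conditioned to lie in $[-R,R]$. Choose $\Delta_0>0$ with $P(\Delta<\Delta_0)\le(\alpha/2)^{N^s}$. By Lemma 1, the set $\{z:|\beta(\Gamma,Lz)|<c|\Delta_0\rho\beta(\Gamma,y)|^C\}$ has probability at most $\alpha/2$ under the law of $\xi$ conditioned to lie in the cube. □

**Lemma 5.** Assume (C1), (C2) and (C4). There are $c,C$ such that, if $0<r\le1$ and $\pi(r)\le c$, then

$$P\big\{|\beta(\Sigma_{SS},b_S)|\ge c\,r^C\big\}\ge1-\alpha.$$

If $m$ is a polynomial of degree $D$, the exponent can be taken to be $D-1$.

*Proof.* Draw $k_1,\dots,k_s$ independently and uniformly. They are distinct except with probability at most $s^2/p\le s^2\pi(r)$. Given distinctness, $S$ has the law in (C4). Since $\alpha$ is arbitrary, it suffices to prove the bound for such draws with failure probability $4\alpha$.

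**Loadings.** Let $\psi=c(r/2)^C$ be the bound of Lemma 3 at $\Delta=r/2$. Let $C_1$ be a Lipschitz constant of $\beta$ in $\Gamma$, for the Frobenius norm, on $\mathcal G\times[-1,1]^s$. Put

$$\eta=\min\big\{r^2/8,\ \alpha\psi^2/(2sC_1)^2\big\}.$$

Let $(\mu_i,\phi_i)$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. Let $\Lambda$ have the columns $(\mu_i-c_0/2)^{1/2}1\{\mu_i\ge\eta p\}\phi_i$, and let $\lambda_1,\dots,\lambda_p$ be its rows. Since $\Sigma-\Lambda\Lambda^{\mathrm T}\succeq(c_0/2)I$, all rows lie in $\mathbb B$. Moreover,

$$\sum_{k\ne l}(\sigma_{kl}-\langle\lambda_k,\lambda_l\rangle)^2\le\sum_{\mu_i<\eta p}\mu_i^2\le\eta p^2, \tag{11}$$

$$d(k,l)^2\le2|\lambda_k-\lambda_l|^2+4\eta, \tag{12}$$

$$\Sigma^2/p\succeq\eta\Lambda\Lambda^{\mathrm T}. \tag{13}$$

For (11), bound the left side by the squared Frobenius norm of $\Sigma-\Lambda\Lambda^{\mathrm T}-(c_0/2)I$, and use $\sum\mu_i=p$. For (12), write $d(k,l)^2=p^{-1}\sum_i\mu_i^2(\phi_{ik}-\phi_{il})^2$. Use $\mu_i^2/p\le2(\mu_i-c_0/2)$ when $\mu_i\ge\eta p$. For the other terms use $\mu_i^2/p\le\eta\mu_i$ and $\mathrm{var}(X_k-X_l)\le4$. Inequality (13) follows by comparing eigenvalues.

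**A shift with a large coefficient exists.** By (12), $d(k,l)\ge r$ implies $|\lambda_k-\lambda_l|\ge r/2$. An $s\times N$ array of independently drawn rows therefore has separation below $r/2$ with probability at most $sN^2\pi(r)$. Write $\boldsymbol\lambda_S=(\lambda_{k_1},\dots,\lambda_{k_s})$. Lemmas 1 and 3 give

$$P\{\Psi(\boldsymbol\lambda_S)<\psi\}\le\{sN^2\pi(r)\}^{1/N^s}\le\alpha$$

when $\pi(r)$ is small enough.

By (11) and Markov's inequality, the probability that the indices are distinct and $\|\Sigma_{SS}-\Gamma(\boldsymbol\lambda_S)\|_F^2>s^2\eta/\alpha$ is at most $\alpha$. So, with probability at least $1-3\alpha$, the indices are distinct and there is a point $y=\boldsymbol\lambda_Sf\in[-1,1]^s$, with $|f|\le1$, such that $|\beta(\Sigma_{SS},y)|\ge\psi/2$.

**The random shift has a large coefficient.** Given such an $S$, the vector $b_S$ has the law of $L\xi$, where $L=\{(\Sigma^2/p)_{SS}\}^{1/2}$. The diagonal entries of $\Sigma^2/p$ are at most one, so $L\in[-1,1]^{s\times s}$. By (13) and a comparison of support functions,

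$$\{\sqrt\eta\,\boldsymbol\lambda_Sf:|f|\le1\}\subset\{Lz:|z|\le1\}.$$

Lemma 4 with $\rho=\sqrt\eta$ gives $|\beta(\Sigma_{SS},b_S)|\ge c(\sqrt\eta\,\psi/2)^C$ with conditional probability at least $1-\alpha$. Both $\eta$ and $\psi$ are at least a constant times a power of $r$, which proves the first statement.

**Polynomials.** Here $\beta(\Gamma,\cdot)$ is a polynomial of degree $h\le D-1$. Its top homogeneous part $P_0\ne0$ does not depend on $\Gamma$.

Given $S$, write $b_S=RL\omega$, where $\omega$ is uniform on the unit sphere and $R\sim\chi_s$ is independent of $\omega$. If $P_0(L\omega)\ne0$, factoring in $R$ gives

$$|\beta(\Sigma_{SS},b_S)|=|P_0(b_S)|\prod_{i\le h}\frac{|R-z_i|}{R},$$

with complex roots $z_i$ depending only on $(S,\omega)$. Since $R$ has a fixed bounded density, $|\beta(\Sigma_{SS},b_S)|\ge c|P_0(b_S)|$ with probability at least $1-\alpha$.

Given $\zeta$, the variables $b_{k_1},\dots,b_{k_s}$ are iid. For $t>0$ put $Q=\sup_xp^{-1}\#\{k:|b_k-x|\le tr\}$. By (6), for independent uniform $k,l$,

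$$EQ^2\le P(|b_k-b_l|\le2tr)\le\pi(r)+2t.$$

Factor $P_0$ in its first variable, then factor the leading coefficient in the second variable, and so on. This produces $h$ linear factors. Each has modulus at least $tr$ except with conditional probability at most $Q$. Hence $|P_0(b_S)|\ge c(tr)^h$ except with probability $h\{\pi(r)+2t\}^{1/2}$, which is at most $\alpha$ when $t$ and $\pi(r)$ are small. □

The last lemma is a version of the usual analysis of greedy selection; compare [23].

**Lemma 6.** Let $\theta$ have support $\mathcal A$ of size $s$, and put $\theta_{\min}=\min_{k\in\mathcal A}|\theta_k|$. Let $\hat\Sigma$ be symmetric with entries in $[-2,2]$. Suppose that, for some $\mu\in(0,1]$, $x^{\mathrm T}\hat\Sigma x\ge\mu|x|^2$ whenever $x$ has at most $K+s$ nonzero entries. Suppose also that

$$\|\hat g-\hat\Sigma\theta\|_\infty\le\epsilon,\qquad 4\epsilon\sqrt{K+s}\le\mu\theta_{\min},\qquad K>\frac{2s}{\mu}\log\frac{8\|\theta\|_1^2}{\mu\theta_{\min}^2}.$$

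Then Step 2 gives $|\theta^{(K)}-\theta|\le\epsilon\sqrt K/\mu$.

*Proof.* The vector $\theta^{(t)}$ minimizes $Q(x)=x^{\mathrm T}\hat\Sigma x-2\hat g^{\mathrm T}x$ over vectors supported on $\mathcal M_t$. Put

$$e_t=\theta^{(t)}-\theta,\qquad z_t=\hat g-\hat\Sigma\theta^{(t)},\qquad \Delta_t=Q(\theta^{(t)})-Q(\theta).$$

Since $z_t$ vanishes on $\mathcal M_t$,

$$\Delta_t=-2z_t^{\mathrm T}e_t-e_t^{\mathrm T}\hat\Sigma e_t\le2\sqrt s\,\|z_t\|_\infty|e_t|-\mu|e_t|^2\le s\|z_t\|_\infty^2/\mu.$$

Optimizing only the newly selected coordinate already lowers $Q$ by at least $\|z_t\|_\infty^2/2$. Hence $\Delta_{t+1}\le\{1-\mu/(2s)\}\Delta_t$. Also $\Delta_0\le2\|\theta\|_1^2+2\epsilon\|\theta\|_1\le4\|\theta\|_1^2$. The assumption on $K$ gives $\Delta_K<\mu\theta_{\min}^2/2$.

On the other hand,

$$\Delta_K=e_K^{\mathrm T}\hat\Sigma e_K-2(\hat g-\hat\Sigma\theta)^{\mathrm T}e_K\ge\mu|e_K|^2-2\epsilon\sqrt{K+s}\,|e_K|.$$

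If $\mathcal A\not\subset\mathcal M_K$, then $|e_K|\ge\theta_{\min}$ and the right side is at least $\mu\theta_{\min}^2/2$, a contradiction. So $e_K$ is supported on $\mathcal M_K$ and $z_K^{\mathrm T}e_K=0$. Therefore

$$\mu|e_K|^2\le e_K^{\mathrm T}\hat\Sigma e_K=(\hat g-\hat\Sigma\theta)^{\mathrm T}e_K\le\epsilon\sqrt K\,|e_K|.\qquad\square$$

### A2. Proof of Theorem 1

Write $C_*$ for the constant in (7), which is chosen last. We have $Ev=1$ and $|b_k|\le\sqrt v$ for every $k$. Apply Markov's inequality to $v$, and Lemma 5 to each of the $s$ partial derivatives. With probability at least $1-\alpha/2$ over $(S,\zeta)$,

$$v\le C,\qquad\|\theta\|_1\le C\delta,\qquad\theta_{\min}\ge c\,\delta r^C. \tag{14}$$

Condition on such $(S,\zeta)$. For large $C_*$, (7) makes $\nu$ as small as desired, and it gives $p\ge1/\pi(r)\ge C_*$.

By Hölder's inequality and (C3), each coordinate of $V_i$ has second moment at most $Ce^{16v}$, which is bounded by (14). By Chebyshev's inequality, each block mean is within $C\nu$ of $g_k$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $C\nu$ except with probability $e^{-\lceil16\log p\rceil/8}\le p^{-2}$. Bernstein's inequality applies to the subexponential products $X_kX_l$. Union bounds then show that, with probability at least $1-2/p\ge1-\alpha/2$,

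$$\|\hat g-g\|_\infty\le C\nu,\qquad\max_{k,l}|\hat\sigma_{kl}-\sigma_{kl}|\le C\nu. \tag{15}$$

The rest is deterministic. By (4), (14) and (15), $\|\hat g-\hat\Sigma\theta\|_\infty\le\epsilon:=C\nu$. By (7) and (14), increasing $C_*$ makes $K$ arbitrarily large and makes both $K\nu$ and $K\nu/\theta_{\min}$ arbitrarily small. In particular, $\hat\Sigma$ has entries in $[-2,2]$, and every $x$ with at most $K+s$ nonzero entries satisfies

$$x^{\mathrm T}\hat\Sigma x\ge\{c_0-C(K+s)\nu\}|x|^2\ge(c_0/2)|x|^2.$$

Also $\log(\|\theta\|_1/\theta_{\min})\le C\log(2/r)$. So Lemma 6 applies with $\mu=c_0/2$, and for large $C_*$,

$$|\theta^{(K)}-\theta|\le C\sqrt K\,\nu\le K\nu<\theta_{\min}/2.$$

Thresholding at $K\nu$ therefore returns $\mathcal A$. For part 2, use the exponent $D-1$ in (14). □

### A3. Proof of Theorem 2

We follow the correlation method for query lower bounds [10]. Constants here depend only on $D$ and $c_0$.

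Let $\mathcal T=\{(k,l):d(k,l)<r\}$, so that $|\mathcal T|=\pi p^2$. First let $S$ be uniform on $\mathcal T^D$, with repeated indices allowed. Any two of its coordinates coincide with probability at most $1/(\pi p)$. So $S$ has a repeated index with probability at most $2D^2/(\pi p)$, which proves the bound on $P(T)$.

Write

$$m_S(X)=\prod_{j\le D}\chi(X_{k_{2j-1}}-X_{k_{2j}}),$$

where $\chi$ is the sign or the sine function. In both cases $\chi$ is odd and $|\chi|\le1$. Let $\langle\cdot,\cdot\rangle$ denote the inner product of $L^2(N(0,\Sigma))$, let $S'$ be an independent copy of $S$, and put $\eta=(r^2/\pi)^{1/4}$. We claim that

$$E\langle m_S,m_{S'}\rangle^2\le C\eta^D. \tag{16}$$

We may assume that $\eta$ is below a small constant, since otherwise (16) is trivial.

**Most differences are nearly uncorrelated.** The $2D$ pairs in $S$ and $S'$ define differences $Z_1,\dots,Z_{2D}$ of the form $X_k-X_l$. Let $\rho_{ij}$ be their covariances, given the pairs. Fix $(k,l)\in\mathcal T$ and put $a_j=\sigma_{kj}-\sigma_{lj}$, so that $\sum_ja_j^2<pr^2$. For $(k',l')$ uniform on $\mathcal T$,

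$$E\,\mathrm{cov}(X_k-X_l,X_{k'}-X_{l'})^2\le\frac1{\pi p^2}\sum_{k',l'}(a_{k'}-a_{l'})^2\le\frac{2r^2}{\pi}=2\eta^4.$$

Join $i\ne j$ by an edge when $|\rho_{ij}|>\eta$. Given the pair at one endpoint, an edge is present with probability at most $2\eta^2$. By removing leaves one at a time, a given forest with $h$ edges is present with probability at most $(2\eta^2)^h$. If fewer than $D$ vertices are isolated, the graph contains a forest with more than $D/2$ edges. This has probability at most $C\eta^D$.

**Isolated vertices give a small inner product.** Suppose that $I$ is a set of $D$ isolated vertices, and let $J$ be its complement. If some pair has $k=l$, the inner product is zero. Otherwise $\rho_{ii}\ge2c_0$ for all $i$. We show that, for a constant $C_1$,

$$(\rho_{ij})-\operatorname{diag}\{(\rho_{ii}-C_1\eta)1(i\in I)\}\succeq0. \tag{17}$$

Write $Z_J=HX$. In evaluating the quadratic form at $x=(x_I,x_J)$, we may project $x_J$ on the range of $H$, since this does not change $x_J^{\mathrm T}Z_J$. The matrix $HH^{\mathrm T}$ is one of finitely many integer matrices. Hence

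$$\mathrm{var}(x_J^{\mathrm T}Z_J)\ge c_0|H^{\mathrm T}x_J|^2\ge c|x_J|^2.$$

The form is therefore at least

$$(C_1-D)\eta|x_I|^2-2D\eta|x_I||x_J|+c|x_J|^2,$$

which is nonnegative for $C_1=D+D^2/c$ and $\eta\le1$. This proves (17).

Thus $Z$ has the law of $W+\xi$, where $W$ is centered normal with covariance (17). The coordinates of $\xi$ are independent of each other and of $W$. They vanish on $J$, and on $I$ they are centered normal with variances $\rho_{ii}-C_1\eta\ge c_0$. Since $\chi$ is odd and bounded by one,

$$|E\chi(x+\xi_i)|=|E\chi(x+\xi_i)-E\chi(\xi_i)|\le|x|/\sqrt{c_0},\qquad i\in I.$$

As $\mathrm{var}(W_i)=C_1\eta$ for $i\in I$, Hölder's inequality gives

$$|\langle m_S,m_{S'}\rangle|\le C\,E\prod_{i\in I}|W_i|\le C\eta^{D/2}.$$

Since $|\langle m_S,m_{S'}\rangle|\le1$ always, (16) follows.

**Answering the queries.** For any $f$ with $|f|\le1$, the Cauchy–Schwarz inequality and (16) give

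$$E\langle f,m_S\rangle^2=\big\langle f\otimes f,\,E(m_S\otimes m_S)\big\rangle\le\{E\langle m_S,m_{S'}\rangle^2\}^{1/2}\le C\eta^{D/2}. \tag{18}$$

For a query $\varphi$, put $\varphi_\pm(x)=E\varphi(x,\pm1+\varepsilon)$ in model (a), and $\varphi_\pm(x)=\varphi(x,\pm1)$ in model (b). Let $f_0=(\varphi_++\varphi_-)/2$ and $f=(\varphi_+-\varphi_-)/2$. For each $S$ with distinct entries, both models give

$$E\{\varphi(X,Y)\mid S\}=Ef_0(X)+\langle f,m_S\rangle.$$

Fix the randomization of the procedure, and answer every query by $Ef_0(X)$. The queries and the output then do not depend on $S$. By (18) and Markov's inequality, $|\langle f,m_S\rangle|>\tau$ for some query with probability at most $Cq\tau^{-2}\eta^{D/2}$. The output contains all entries of $S$ with probability at most $\{\ell^2/(\pi p^2)\}^D$.

Outside these two events and the event of a repeated index, the answers are admissible and the procedure fails. Conditioning on distinct entries gives the law of $S$ given $T$, and can only increase the probability of this failure event. Averaging over the randomization proves (8). □

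### A4. Proof of Theorem 3

For part 1, (C5) and a diagonal argument give $r_p=p^{-o(1)}\le1$ with $\pi(r_p)\to0$. Put

$$L_p=\log(2/r_p)+\log\log p,\qquad n=\big\lceil\exp\sqrt{L_p\log p}\,\big\rceil.$$

Since $L_p=o(\log p)$, we have $n=p^{o(1)}$ and $(\log n)/L_p\to\infty$. With $K=\lceil\log n\rceil$ and $r=r_p$, condition (7) holds eventually for every fixed $C$. Theorem 1 gives $P(\hat{\mathcal A}=\mathcal A)\to1$, at cost $O(Knp)=p^{1+o(1)}$.

For the query version, note that

$$g_k=E(e^G)E(e^GYX_k)-E(e^GY)E(e^GX_k),\qquad\sigma_{kl}=E(X_kX_l).$$

On the event (14), each of these integrands has a bounded second moment. Truncating it to $[-1/\nu,1/\nu]$ changes its mean by at most $C\nu$. Querying $\nu$ times the truncated function with tolerance $\nu^2$ therefore determines the mean within $C\nu$.

Step 2 needs $g$ and $K$ columns of $\Sigma$, which takes $O(Kp)$ queries of tolerance $\nu^2=p^{-o(1)}$. Reuse the answer for $\sigma_{kl}$ as the answer for $\sigma_{lk}$. For the analysis, give the unqueried entries of $\hat\Sigma$ their true values. Then (15) holds for all admissible answers, and the deterministic argument of A2 applies.

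For part 2, there are $\gamma,\pi_0>0$ and a subsequence along which $\pi(p^{-\gamma})\ge\pi_0$. Apply Theorem 2 with $r=p^{-\gamma}$ and an integer $D>12B/\gamma$. Along the subsequence, the first term in (8) is $O(p^{3B-\gamma D/4})=o(1)$. The other two terms also tend to zero, because $\ell=o(p)$. Hence, along the subsequence,

$$P(\text{success})\le1-\pi(p^{-\gamma})^D+o(1)\le1-\pi_0^D+o(1).$$

If $\pi(p^{-\gamma})\to1$, the first inequality holds along the whole sequence, and $P(\text{success})\to0$. □
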